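# How far ahead does backward Euler look? Exact feasibility for linear-quadratic optimal control with joint control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discretization of a feasible state-constrained control problem may be infeasible. Han, Camlibel, Pang and Heemels therefore relax the discrete constraints by their minimum residual. We ask when this residual is zero. Consider a time-invariant affine system in $\mathbb R^n$ with time-invariant polyhedral state–control constraints. Let $\kappa_n$ be the largest zero of the Hermite polynomial $He_{\lceil n/2\rceil}$, and let $\kappa>\kappa_n$. We prove that, for all small $h=T/N$, the backward Euler constraints on $[0,T]$ are exactly feasible from every initial state from which the continuous constraints can be met until time $T+\kappa\sqrt{Th}$. The threshold for $h$ is independent of the initial state, and no constraint qualification is assumed. In every dimension, the statement fails for some system if $\kappa<\kappa_n$. Consequently, for convex linear-quadratic problems with such constraints and a recession condition, $N$ steps of length $T/(N+\kappa\sqrt N)$ give a convergent method, without relaxation, at every horizon. Every other discretization of the dynamics in the family of Han et al. fails on some problem of this class.

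**Keywords:** linear-quadratic optimal control; state constraints; time-stepping methods; viability; Gaussian quadrature

## 1. Introduction

A direct method for a linear-quadratic (LQ) control problem with polyhedral constraints solves a quadratic program (QP) in place of the original problem. When the constraints involve the state, this QP can be infeasible for every step size although the original problem is feasible.

Han, Camlibel, Pang and Heemels [8] address this difficulty for a family of schemes that includes backward Euler and the zero-order hold of model predictive control (MPC). They compute the least amount $\rho_h(\xi)$ by which the discrete inequalities must be relaxed when the initial state is $\xi$. They show that $\rho_h(\xi)\to0$ if a smooth feasible trajectory exists. Their convergence theorem also requires a dual condition, called (E), which excludes pure state constraints that the control can influence.

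We ask for which initial states $\rho_h(\xi)$ is *exactly* zero. The question matters in MPC, where one step size must serve all initial states. It also determines what an infeasible QP proves about the continuous system.

For backward Euler and time-invariant constraints, it is enough that the continuous system can stay feasible for slightly longer than the scheme runs. We determine how much longer in the worst case. To guarantee $N$ feasible steps, one needs an additional time worth $(\kappa_n+o(1))\sqrt N$ steps. The constant depends only on the state dimension. The numbers of inputs and constraints, the orders of the constraints and their degeneracy do not affect it.

Section 2 discusses earlier work, and Section 3 states the results. Section 4 collects the tools for the feasibility proof in Section 5. Convergence is proved in Section 6, and Section 7 examines other schemes.

## 2. Literature review and summary of contributions

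Convergence theory for unrelaxed discretizations usually rests on regularity of the constraints. Dontchev and Hager [6] obtain discrete solutions and first-order error bounds under independence of the active constraints and coercivity. Bonnans and Festa [3] obtain uniform error bounds for first-order state constraints under second-order optimality conditions.

Without such regularity, one normally changes the discrete problem. Constraints are relaxed in [4,5,8], and the dynamics are enlarged in the viability algorithm of [17]. Neuenhofen and Kerrigan [13] avoid constraint qualifications through penalty and barrier terms. Specially constructed outer approximations are available for continuous linear and semidefinite programs [1,15]. These results do not say when the ordinary time-stepping constraints are feasible.

Closer to our question, Horváth, Song and Terlaky [10] show that backward Euler with small steps preserves invariant polyhedra of linear differential equations. Bolley and Crouzeix [2] prove an order barrier for unconditional preservation of positivity. The representation of backward Euler iterates as Erlang averages of a continuous trajectory goes back to the Post–Widder formula [19]; see [12] for a recent use in switched systems. Such averages use the whole half-line. A trajectory that is feasible on a finite interval may have no feasible continuation, and this is the difficulty treated here.

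We borrow two further ideas. Inequalities for transfer matrices at large real arguments come from the rational complementarity problem [9]. The selection of dominant minors comes from valuated matroids [7].

Our contributions, all for time-invariant dynamics and polyhedral constraints, are the following.

- We prove exact feasibility uniformly in the initial state and find the optimal constant in each dimension. We know of no earlier uniform bound of this kind without a constraint qualification.
- We obtain a convergent method for convex LQ problems under the recession condition of [8]. It needs neither relaxation, nor condition (E), nor a smooth feasible trajectory. Pure state constraints of any order are allowed.
- We show that the convergence result fails for every other discretization of the dynamics in [8]. The feasibility result fails for every Runge–Kutta method of order at least two.

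## 3. The LQ optimal control problem

Write $z=(x,u)\in\mathbb R^n\times\mathbb R^m$ and $\Xi=\begin{bmatrix}P&Q\\Q^{\mathrm T}&R\end{bmatrix}$. The problem is to minimize

$$
V(x,u)=c^{\mathrm T}x(T)+\tfrac12x(T)^{\mathrm T}Sx(T)+\int_0^T\big[p^{\mathrm T}x+q^{\mathrm T}u+\tfrac12z^{\mathrm T}\Xi z\big]\,dt \tag{1}
$$

over absolutely continuous $x$ and integrable $u$ satisfying, almost everywhere,

$$
x(0)=\xi,\qquad \dot x=Ax+Bu+r,\qquad Cx+Du+f\ge0. \tag{2}
$$

There are $\ell$ inequalities. Throughout, the *plant* $(A,B,C,D,r,f)$ is constant. We call $\xi$ *viable until* $\tau$ if (2) has a solution on $[0,\tau]$.

The backward Euler constraints are $x^0=\xi$ and

$$
x^k-x^{k-1}=h(Ax^k+Bu^k+r),\qquad Cx^k+Du^k+f\ge0,\qquad k=1,\dots,N. \tag{3}
$$

Let $\rho_{N,h}(\xi)$ be the least $\rho\ge0$ for which (3) is solvable with $f+\rho\mathbf 1$ in place of $f$. For $Nh=T$, this is the residual of [8] for backward Euler. The program $(\mathrm{QP}_{N,h})$ minimizes

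$$
V_{N,h}=c^{\mathrm T}x^N+\tfrac12(x^N)^{\mathrm T}Sx^N+h\sum_{k=1}^N\big[p(kh)^{\mathrm T}x^k+q(kh)^{\mathrm T}u^k+\tfrac12(z^k)^{\mathrm T}\Xi z^k\big]
$$

subject to (3). The two optimal values are denoted by $V^*$ and $\vartheta_{N,h}$, with $\inf\emptyset=+\infty$.

### 3.1 Model assumptions

The feasibility theorem holds for every plant. For convergence we use three assumptions, labelled as their counterparts in [8]:

- **(A)** $S$ and $\Xi$ are symmetric positive semidefinite;
- **(B)** $p$ and $q$ are continuous on $[0,T]$;
- **(D)** $Ru=0$ and $Du\ge0$ imply $u=0$.

### 3.2 Main results

Let $He_j$ be the monic orthogonal polynomials for the standard normal density $g$. Put $\bar n=\lceil n/2\rceil$, and let $\kappa_n$ be the largest zero of $He_{\bar n}$. Thus

$$
\kappa_1=\kappa_2=0,\qquad \kappa_3=\kappa_4=1,\qquad \kappa_5=\kappa_6=\sqrt3 .
$$

Gershgorin's theorem for the Jacobi matrix gives $\kappa_n\le2\sqrt{\bar n-1}<\sqrt{2n}$.

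**Theorem 3.1.**

(I: Exact feasibility) *For every plant in $\mathbb R^n$ and every $\kappa>\kappa_n$, there is $N_0$ with the following property. If $N\ge N_0$ and $h\sqrt N\le1/N_0$, then $\rho_{N,h}(\xi)=0$ for every $\xi$ that is viable until $(N+\kappa\sqrt N)h$.*

(II: Sharpness) *For every $n\ge1$ there is a plant in $\mathbb R^n$ with the following property. If $\kappa<\kappa_n$, then for all large $N$ and all $h>0$, some $\xi$ that is viable until $(N+\kappa\sqrt N)h$ has $\rho_{N,h}(\xi)>0$.*

For fixed $T$ and small $h=T/N$, a positive residual therefore proves that (2) is infeasible on $[0,T+\kappa\sqrt{Th}]$ whenever $\kappa>\kappa_n$.

To state the convergence result, let $\hat x$ be the piecewise linear interpolant of the $x^k$. Let $\hat u=u^k$ on $((k-1)h,kh]$. On $(Nh,T]$, set $\hat x=x^N$ and $\hat u=0$.

**Theorem 3.2.** *Assume (A), (B) and (D). Let $T>0$, $\kappa>\kappa_n$ and $h=T/(N+\kappa\sqrt N)$. As $N\to\infty$:*

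(a) *$\vartheta_{N,h}\to V^*\in(-\infty,+\infty]$.*

(b) *If $V^*<\infty$, then $(\mathrm{QP}_{N,h})$ is solvable for all large $N$. Every sequence of solutions has a subsequence along which $\hat x\to x$ uniformly, $\hat u\to u$ weakly in $L^2$, and $R\hat u\to Ru$ strongly in $L^2$, where $(x,u)$ is optimal.*

(c) *If $V^*<\infty$ and $R$ is positive definite, then the optimal pair is unique and the whole sequence converges to it, uniformly in the state and strongly in $L^2$ in the control.*

## 4. Preliminaries

In this section and in the proof of Theorem 3.1(I), we append a state that is constantly equal to one. Backward Euler keeps it constant. We may thus take $r=0$ and $f=0$, with state dimension $d=n+1$.

We write $\partial=d/dt$, and $\partial^{-1}$ for integration from $-\infty$. Rational functions of $\partial$ act by causal convolution. The Dirac mass at zero is $\delta$, and $K$ denotes a constant that may change between occurrences.

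### 4.1 Discrete trajectories and Erlang densities

For $F$ analytic at $s=1/h$, put $[F]_0=0$ and

$$
[F]_k=\frac{(-1)^{k-1}F^{(k-1)}(1/h)}{h^k(k-1)!},\qquad k\ge1 .
$$

Then

$$
[sF]_k=\frac{[F]_k-[F]_{k-1}}h,\qquad [e^{-ts}]_k=\gamma_k(t):=\frac{t^{k-1}e^{-t/h}}{h^k(k-1)!}. \tag{4}
$$

Hence, if $sX-\xi=AX+BU$, the sequences $x^k=[X]_k$ and $u^k=[U]_k$ satisfy the difference equation in (3) with $x^0=\xi$. The Erlang density $\gamma_k$ on $[0,\infty)$ has mean $kh$ and variance $kh^2$, and $h\sum_{k\ge1}\gamma_k=1$.

We shall magnify a neighbourhood of the time $Nh$. For fixed $\varepsilon\in(0,1]$, set

$$
\lambda=\frac{h\sqrt N}{\varepsilon},\qquad a=Nh-\lambda,\qquad t_k=\frac{kh-a}{\lambda},\qquad \tilde\gamma_k(t)=\lambda\gamma_k(a+\lambda t). \tag{5}
$$

Note that $t_N=1$. Write $g_\varepsilon(t)=\varepsilon^{-1}g(t/\varepsilon)$, and use the same notation for other kernels.

**Lemma 4.1.** *Let $N\to\infty$, let $1\le k=k(N)\le N$, and fix $i\ge0$.*

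(a) *If $t_k\to t_*\in\mathbb R$, then $\sup_{t\ge-3}e^{3t}\big|\partial^i\big(\tilde\gamma_k(t)-g_\varepsilon(t_*-t)\big)\big|\to0$.*

(b) *If $t_k\to-\infty$, then $\tilde\gamma_k$ is eventually decreasing on $[-3,\infty)$. Moreover, for fixed $-3\le t'<t''$,*
$$
\sup_{t\ge t''}e^{3t}|\partial^i\tilde\gamma_k(t)|=o(\tilde\gamma_k(t')).
$$

*Proof.* The function $L=\log\tilde\gamma_k$ is concave, and

$$
L'(t)=-\frac{t-t_{k-1}}{\varepsilon^2+\varepsilon(t-1)/\sqrt N}.
$$

For $t\ge-3$ and $j\ge2$, we have $L^{(j)}(t)=O(N^{1-j/2})$. Thus $|\partial^i\tilde\gamma_k|\le K(1+|t-t_k|)^i\tilde\gamma_k$ there.

In case (a), $L'$ converges with all derivatives to $-(t-t_*)/\varepsilon^2$ on compact sets. Concavity gives $\tilde\gamma_k(t)\le Ke^{-4|t|}\tilde\gamma_k(0)$. The normalization $\int\tilde\gamma_k=1$ identifies the limit, and the tail bound gives the weighted convergence.

In case (b), eventually $L'\le-|t_k|/2$ on $[-3,\infty)$. Hence $\tilde\gamma_k(t)\le\tilde\gamma_k(t')e^{-|t_k|(t-t')/2}$ for $t\ge t'$, which proves the claim. ∎

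Every choice of $k(N)$ has a subsequence of type (a) or (b). Estimates uniform in $k\le N$ can therefore be checked in these two cases.

### 4.2 Minors of the system matrix

To control the size of the inputs, we include them among the outputs:

$$
y=(Cx+Du,\;u,\;-u)=\bar Cx+\bar Du,\qquad G(s)=\bar D+\bar C(s-A)^{-1}B .
$$

Only $y_1,\dots,y_\ell$ are constrained. The matrix $G$ has full column rank. For a set $I$ of $m$ output indices, put

$$
\Sigma_I(s)=\begin{bmatrix}s-A&-B\\ \bar C_I&\bar D_I\end{bmatrix},\qquad \Delta_I=\det\Sigma_I=\det(s-A)\det G_I .
$$

All minors of $\Sigma_I$ have degree at most $d$. Let $\mathcal P$ be the convex set of polynomials $1+\sum_{i=1}^d\omega_i(s-1)^i$ with $0\le\omega_i\le2^d$.

**Lemma 4.2.** *For all small $\lambda>0$, the following statements hold.*

(a) *If $\Delta_I\not\equiv0$, then $\Delta_I(1/\lambda)\neq0$ and $\Delta_I(s/\lambda)/\Delta_I(1/\lambda)\in\mathcal P$.*

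(b) *Every $\pi\ge0$ with $\pi^{\mathrm T}G(1/\lambda)=0$ is a nonnegative combination of vectors $\Pi(1/\lambda)\ge0$. Here each entry of $\Pi$ is zero or some $\pm\Delta_I$, and $\Pi(\partial)^{\mathrm T}y=0$ in distributions along every trajectory.*

(c) *For every $v$ in the range of $G(1/\lambda)$, there is a polynomial vector $W$ in the column space of $G$ over $\mathbb R(s)$ such that $W_j(s/\lambda)=v_j\Omega_j(s)$ with $\Omega_j\in\mathcal P$.*

*Proof.* The quotient in (a) has fixed degree, equals one at $s=1$, and tends to $s^{\deg\Delta_I}$. This proves (a).

We use the conformal decomposition theorem [16]: every vector in a real subspace is a sum of minimal-support vectors of that subspace whose nonzero entries agree with it in sign.

A minimal-support vector in the left kernel of $G(1/\lambda)$ is proportional to the vector of signed maximal minors of some $G_J(1/\lambda)$, where $|J|=m+1$. The signed maximal minors of the corresponding rectangular matrix $\Sigma_J(s)$ form a polynomial left null vector. Let $\Pi$ consist of its last $m+1$ entries, with the appropriate common sign and extended by zero. Applying the null vector to $\Sigma_J(\partial)(x,u)=(0,y_J)$ proves (b).

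A minimal-support vector in the range vanishes on $m-1$ independent rows, indexed by $J$. It is proportional to the value at $1/\lambda$ of the polynomial vector with entries

$$
\det(s-A)\det\begin{bmatrix}G_J(s)\\G_j(s)\end{bmatrix}.
$$

This vector lies in the column space of $G$, and its entries are zero or of the form $\pm\Delta_I$. Summing over a conformal decomposition of $v$ proves (c), by (a) and the convexity of $\mathcal P$. ∎

### 4.3 Replacing the Gaussian by a one-sided kernel

Recall Gauss–Hermite quadrature [18]: for polynomials of degree at most $2\bar n-1$, integration against $g$ equals a sum with positive weights over the zeros of $He_{\bar n}$.

**Lemma 4.3.** *Let $\kappa_0>\kappa_n$. There is a smooth function $\nu$ with the same moments of orders $0,\dots,n$ as $g$, such that $\nu=0$ on $(-\infty,-\kappa_0]$, $\nu>0$ on $(-\kappa_0,\infty)$, $\nu$ is nondecreasing near $-\kappa_0$, and $\nu=g$ on some half-line $[\zeta_0,\infty)$.*

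*Proof.* A polynomial of degree at most $n$ that is nonnegative on $[-\kappa_0,\infty)$ is a sum of terms $F_0^2$ and $(t+\kappa_0)F_1^2$, each of degree at most $n$ [11]. Here $\deg F_1\le\bar n-1$. The quadrature nodes exceed $-\kappa_0$, so every nonzero term has a positive Gaussian integral.

By separation, the moment vector of $g$ is therefore interior to the convex cone of moment vectors of nonnegative functions in $C_c^\infty(-\kappa_0,\infty)$. Choose a function that has all the required shape properties and very small moments. This is possible by making it small on a long initial interval. Adding a suitable nonnegative function in $C_c^\infty(-\kappa_0,\infty)$ gives $\nu$. ∎

Fix a smooth nonincreasing function $\chi$ that equals one on $(-\infty,1/3]$ and zero on $[2/3,\infty)$, and that equals $\exp(-1/(2/3-t))$ just to the left of $2/3$. Put $\chi_i=(-\partial)^i\chi$. There is $t^\circ<2/3$ such that $\chi\le1/2$ and $\chi_0,\dots,\chi_d\ge0$ on $[t^\circ,\infty)$.

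For a finite measure $y$ on $[0,\infty)$ and $0\le l\le d$, define

$$
\mathcal S_ly=\partial^{-l}(\chi\,\partial^ly)=\sum_{i=0}^l\binom li\partial^{-i}(\chi_iy). \tag{6}
$$

This measure agrees with $y$ before time $1/3$ and has a polynomial density after time $2/3$.

**Lemma 4.4.** *For all small $\varepsilon>0$, all $0\le l\le d$ and all such $y\ge0$,*

$$
g_\varepsilon*\mathcal S_ly+\nu_\varepsilon*(y-\mathcal S_ly)\ge0\quad\text{on }\mathbb R .
$$

*Proof.* Put $\psi_i=\partial^{-i}(g-\nu)$. By (6), the value at $t$ is $\varepsilon^{-1}\int\mathcal K\,y(dt')$, where $\zeta=(t-t')/\varepsilon$ and

$$
\mathcal K=\chi(t')g(\zeta)+(1-\chi(t'))\nu(\zeta)+\sum_{i=1}^l\binom li\varepsilon^i\chi_i(t')\psi_i(\zeta).
$$

Since $i\le d=n+1$, the moment conditions give $\psi_i=0$ on $[\zeta_0,\infty)$. On $(-\infty,\zeta_0]$ we have $\partial^{-i}g\le Kg$ and $\partial^{-i}\nu\le K\min(g,\nu)$. Hence $|\psi_i|\le Kg$ and $\psi_i\ge-K\nu$ everywhere.

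For $t'\le t^\circ$, the first bound gives $\mathcal K\ge(\chi(t^\circ)-K\varepsilon)g$. For $t'\ge t^\circ$, the second gives $\mathcal K\ge(1/2-K\varepsilon)\nu$. ∎

## 5. Exact feasibility

Fix $\kappa_n<\kappa_0<\kappa$. Choose $\varepsilon\le1$ as in Lemma 4.4, with $\kappa\varepsilon\le1/3$, and use the notation (5). Put

$$
\tau=(N+\kappa\sqrt N)h=a+(1+\kappa\varepsilon)\lambda .
$$

The following proposition contains Theorem 3.1(I).

**Proposition 5.1.** *There is $N_0$ with the following property. If $N\ge N_0$, $h\sqrt N\le1/N_0$, and $(x,u)$ satisfies (2) on $[0,\tau]$, then (3) has a solution with the same initial state and*

$$
\Big(h\sum_{k=1}^N\Big\|u^k-\int_0^a\gamma_ku\,dt\Big\|^2\Big)^{1/2}\le N_0\lambda^{-1/2}\int_{a-3\lambda}^{\tau}\|u\|\,dt. \tag{7}
$$

We argue by contradiction. Take a sequence of counterexamples with $N_0\to\infty$, so that $N\to\infty$ and $\lambda\to0$. We suppress the sequence index and pass to subsequences freely.

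For each counterexample, (7) confines the discrete controls to a compact set. There is therefore $\rho>0$ such that no solution exists even if the inequalities in (3) are relaxed by $\rho$ and the integrand on the right of (7) is replaced by $\|u\|+\rho$. We shall construct such a solution, with a bounded constant in place of $N_0$.

### 5.1 Weights for the outputs

The outputs may have very different magnitudes, and each may grow arbitrarily fast. We first bound their total masses by their early masses, modulo the range of $G$.

Fix $1+\kappa_0\varepsilon<\tau_1<\tau_2<1+\kappa\varepsilon$, and define

$$
M_j=\int_{a-3\lambda}^{a+\tau_1\lambda}(|y_j|+\rho)\,dt,\qquad
\mu_j=\begin{cases}\displaystyle\int_{a-3\lambda}^{a-2\lambda}(y_j+\rho)\,dt,&j\le\ell,\\[3mm]\displaystyle\int_{a-3\lambda}^{\tau}(|y_j|+\rho)\,dt,&j>\ell.\end{cases}
$$

**Lemma 5.2.** *There is a constant $K_0$ such that, for every sufficiently late member of the sequence, some $v$ in the range of $G(1/\lambda)$ satisfies*

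$$
w:=v+K_0\mu\ge M>0. \tag{8}
$$

*Moreover, $w_j\le2K_0\mu_j$ for $j>\ell$.*

*Proof.* By the Farkas lemma, it suffices to prove $\Pi(1/\lambda)^{\mathrm T}(M-K_0\mu)\le0$ for each $\Pi$ in Lemma 4.2(b). Write $\Pi_j(s/\lambda)=\Pi_j(1/\lambda)\Omega_j(s)$ with $\Omega_j\in\mathcal P$.

Fix a $C^d$ function $\psi$ supported in $(-3,\tau_2]$ that equals $e^{-t}(\tau_2-t)_+^{d+1}$ for $t\ge-2$. Testing $\Pi(\partial)^{\mathrm T}y=0$ gives

$$
\sum_j\Pi_j(1/\lambda)\,\lambda\int(\Omega_j(-\partial)\psi)(t)\,y_j(a+\lambda t)\,dt=0 .
$$

The functions $\Omega_j(-\partial)\psi$ are uniformly bounded. For $t\ge-2$ they are at least $\psi$, because $(-\partial-1)^i\psi\ge0$ there. Also, $\psi$ has a positive minimum on $[-2,\tau_1]$. Thus the factor multiplying $\Pi_j(1/\lambda)$ is at least $K^{-1}M_j-K\mu_j$. For $j\le\ell$ this uses $y_j\ge0$; for $j>\ell$ it uses $M_j\le\mu_j$. This proves (8).

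If $j,j'$ index $u_i$ and $-u_i$, then $v_j+v_{j'}=0$ and $\mu_j=\mu_{j'}$. Hence $w_j+w_{j'}=2K_0\mu_j$, which gives the last assertion. ∎

### 5.2 The limiting system

Consider the numbers $|\Delta_I(1/\lambda)|/\prod_{i\in I}w_i$. We may assume that their ratios to the largest of them converge. Call $I$ *dominant* if its ratio has a positive limit. Fix a dominant $I$ whose degree $d_*=\deg\Delta_I$ is minimal, and put

$$
H=GG_I^{-1},\qquad Z=(\bar C-H\bar C_I)(s-A)^{-1}x(a).
$$

The output transform of a trajectory starting from $x(a)$ satisfies $Y=HY_I+Z$. By Cramer's rule for $\Sigma_I$, both $\Delta_IH$ and $\Delta_IZ$ are polynomial of degree at most $d$. Furthermore, $H_{ji}=\pm\Delta_{I-i+j}/\Delta_I$ for $j\notin I$ and $i\in I$.

Rescale by setting

$$
\tilde H_{ji}(s)=\frac{w_i}{w_j}H_{ji}(s/\lambda),\qquad \tilde Z_j(s)=\frac{Z_j(s/\lambda)}{w_j},\qquad \tilde y_j(t)=\frac{\lambda}{w_j}y_j(a+\lambda t)\mathbf 1_{[0,\tau_1]}(t).
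$$

Causality gives

$$
\tilde y=\tilde H(\partial)\tilde y_I+\tilde Z(\partial)\delta\quad\text{on }(-\infty,\tau_1). \tag{9}
$$

By (8), each $\tilde y_j$ has total variation at most one. We may assume that $\tilde y$ converges weakly to a vector measure $\bar y$, with $\bar y_j\ge0$ for $j\le\ell$. Let $\tilde\Delta$ be the monic multiple of $\Delta_I(s/\lambda)$, so that $\tilde\Delta\to s^{d_*}$.

**Lemma 5.3.** *Along a subsequence, the polynomials $\tilde\Delta\tilde H$ and $\tilde\Delta\tilde Z$ converge coefficientwise. Write their limits as $s^{d_*}\bar H$ and $s^{d_*}\bar Z$. There are a real matrix $\Lambda$ and integers $d_j\in[d_*,d]$ such that*

$$
\bar H_{ji}(s)=\Lambda_{ji}s^{d_i-d_j},\qquad \bar y=\bar H(\partial)\bar y_I+\bar Z(\partial)\delta\quad\text{on }(-\infty,\tau_1). \tag{10}
$$

*Proof.* Since $I$ is dominant, $\tilde H(1)$ is bounded, and we may assume $\tilde H(1)\to\Lambda$. The formula for $H_{ji}$ shows that $\tilde\Delta\tilde H$ converges. It also shows that $\bar H_{ji}=\Lambda_{ji}s^{\deg H_{ji}}$, where the degree of a nonzero rational function is that of its numerator minus that of its denominator.

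Apply $\tilde\Delta(\partial)$ to (9). The terms containing $\tilde y$ converge in distributions, so the coefficients of $\tilde\Delta\tilde Z$ converge. The second identity in (10) follows.

It remains to find the integers $d_j$. For any set $I'$ of $m$ indices,

$$
\det\tilde H_{I'}(1)=\frac{\Delta_{I'}(1/\lambda)/\prod_{i\in I'}w_i}{\Delta_I(1/\lambda)/\prod_{i\in I}w_i}.
$$

Thus the dominant sets are exactly the row bases of $\Lambda$. Say that $j\sim j'$ if $j=j'$ or if both belong to a minimal dependent set of rows of $\Lambda$. This is an equivalence relation [14, Section 4.1].

Suppose that $j\ne j'$ belong to such a minimal dependent set. Remove $j$ and extend the remainder to a basis $I'$. Then $I''=I'-j'+j$ is also a basis. Both are dominant, so

$$
w_j/w_{j'}\asymp\lambda^{\deg\Delta_{I'}-\deg\Delta_{I''}},
$$

where $\asymp$ means that the ratio of the two sides stays between positive constants. By the minimality of $d_*$, the exponent has modulus at most $d-d_*$. These exponents are uniquely determined and additive within a class. We can therefore choose integers $d_j\in[d_*,d]$ with $w_j/w_{j'}\asymp\lambda^{d_j-d_{j'}}$ whenever $j\sim j'$.

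Finally, if $\Lambda_{ji}\ne0$, then $j\sim i$ and $w_j/w_i\asymp\lambda^{-\deg H_{ji}}$. Hence $\deg H_{ji}=d_i-d_j$. ∎

The bound $d_j\le d$ is the reason that the moments of orders $0,\dots,n$ suffice, however many inputs and constraints there are.

Put $y_j^\flat=\mathcal S_{d_j}\bar y_j$. Apply $\partial^{d_j}$ to row $j$ of the second identity in (10). The term containing $\bar Z$ is then supported at zero, since $d_j\ge d_*$. Multiplying by $\chi$ and applying $\partial^{-d_j}$ gives

$$
y^\flat=\bar H(\partial)y_I^\flat+\bar Z(\partial)\delta\quad\text{on }\mathbb R. \tag{11}
$$

The smooth function $\eta=\nu_\varepsilon*(\bar y-y^\flat)$ vanishes for $t\le0$. Subtracting (11) from (10), and using $\tau_1-\kappa_0\varepsilon>1$, we obtain

$$
\eta=\bar H(\partial)\eta_I\quad\text{on }(-\infty,1]. \tag{12}
$$

Lemma 4.4 yields

$$
g_\varepsilon*y_j^\flat+\eta_j\ge0,\qquad j\le\ell. \tag{13}
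$$

### 5.3 Construction of the discrete trajectory

For every $\Phi$ analytic at $1/h$, the coefficients $[\,\cdot\,]_k$ of

$$
\int_0^ae^{-st}y(t)\,dt+e^{-as}Z(s)+H(s)\Phi(s) \tag{14}
$$

are the outputs of a backward Euler trajectory starting from $\xi$. Indeed, add $\Sigma_I^{-1}(e^{-as}x(a),\Phi)$ to $\int_0^ae^{-st}(x,u)\,dt$. The resulting pair satisfies $sX-\xi=AX+BU$ and has output (14). We take $\Phi$ to be the sum of three terms.

*First term.* Take $\Phi_i=w_ie^{-as}(\mathcal Ly_i^\flat)(\lambda s)$, where $\mathcal L$ is the Laplace transform. Together with $e^{-as}Z$, this contributes $(w_j/\lambda)\langle\varphi_j,\tilde\gamma_k\rangle$ to output $j$, where

$$
\varphi=\tilde H(\partial)y_I^\flat+\tilde Z(\partial)\delta .
$$

The zeros of $\tilde\Delta$ tend to zero. By Lemma 5.3, $\varphi$ is therefore a sum of derivatives, of orders at most $d$, of measures on $[0,\infty)$ that converge in the norm $\int e^{-t}|\cdot|(dt)$. By (11), the limit of $\varphi$ is $y^\flat$.

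*Second term.* Take a polynomial $\Phi_i$ with $[\Phi_i]_k=(w_i/\lambda)\eta_i(t_k)$ for $k\le N$. Write its contribution as $(w_j/\lambda)\eta_j^k$. By (4), the sequence $(\eta^k)$ vanishes for $t_k\le0$ and solves

$$
\tilde\Delta(\nabla)\eta^k=(\tilde\Delta\tilde H)(\nabla)\,\eta_I(t_k),
$$

where $\nabla$ is the backward difference quotient with step $h/\lambda\to0$. By (12) and smoothness, the right-hand side is $\partial^{d_*}\eta(t_k)+o(1)$, uniformly in $k\le N$. Since $\tilde\Delta$ is monic and tends to $s^{d_*}$, the discrete Gronwall inequality gives

$$
\max_{k\le N}\|\eta^k-\eta(t_k)\|\to0 .
$$

Put $\varrho_j^k=\langle\varphi_j,\tilde\gamma_k\rangle+\eta_j^k$. If $t_k\to t_*$, Lemma 4.1(a) gives $\varrho_j^k\to(g_\varepsilon*y_j^\flat+\eta_j)(t_*)$. If $t_k\to-\infty$, Lemma 4.1(b) gives $\varrho_j^k=o(\tilde\gamma_k(-1/2))$. Using (13), we conclude that, uniformly in $k\le N$,

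$$
|\varrho_j^k|\le K\tilde\gamma_k(-\tfrac12)\ \text{ for all }j,\qquad \varrho_j^k\ge-o(1)\,\tilde\gamma_k(-\tfrac12)\ \text{ for }j\le\ell. \tag{15}
$$

*Third term.* This term absorbs the error in (15). Let $W$ and $\Omega_j$ be given by Lemma 4.2(c) for the vector $v$ in (8). Then $W=HW_I$. The function $\Omega_j(s)(s-1)^{-d-1}$ is the Laplace transform of a function $\beta_j$ with

$$
t^d/d!\le\beta_j(t)\le Ke^{2t},\qquad t\ge0 .
$$

Put

$$
b_j^k=\int_{-1}^\infty\beta_j(t+1)\tilde\gamma_k(t)\,dt,\qquad \underline\gamma_k=\min_{[-3,-2]}\tilde\gamma_k .
$$

The two cases of Lemma 4.1 give a constant $K_1$ such that eventually

$$
K_1^{-1}\tilde\gamma_k(-\tfrac12)\le b_j^k\le K_1\underline\gamma_k\qquad\text{for all }j\text{ and all }k\le N. \tag{16}
$$

Take $\Phi=\alpha e^{-(a-\lambda)s}(\lambda s-1)^{-d-1}W_I(s)$ with $\alpha=1/(K_0K_1)$. Its contribution is $\alpha v_jb_j^k/\lambda$.

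*Completion of the proof of Proposition 5.1.* The outputs of the resulting trajectory are

$$
y_j^k=\int_0^a\gamma_ky_j\,dt+\frac{w_j\varrho_j^k+\alpha v_jb_j^k}{\lambda}. \tag{17}
$$

For $j\le\ell$, nonnegativity of $y_j$ and (16) give

$$
\rho+\int_0^a\gamma_ky_j\,dt\ge\frac{\mu_j\underline\gamma_k}{\lambda}\ge\frac{\alpha K_0\mu_jb_j^k}{\lambda}.
$$

Since $v+K_0\mu=w$, it follows from (15) and (16) that eventually

$$
y_j^k+\rho\ge\frac{w_j}{\lambda}\big(\alpha b_j^k+\varrho_j^k\big)\ge0\qquad\text{for all }k\le N.
$$

For $j>\ell$, Lemma 5.2 gives $w_j+|v_j|\le K\mu_j$. The last term of (17) therefore has modulus at most $K\mu_j\underline\gamma_k/\lambda$. Now $\underline\gamma_k\le1$, and

$$
h\sum_{k\le N}\underline\gamma_k\le h\sum_{k\ge1}\tilde\gamma_k(-2)=\lambda .
$$

So the left-hand side of (7) is at most $K\lambda^{-1/2}\int_{a-3\lambda}^\tau(\|u\|+\rho)\,dt$. Once $N_0>K$, this contradicts the choice of $\rho$. ∎

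### 5.4 Sharpness

*Proof of Theorem 3.1(II).* Let $l=2\bar n-1\le n$. Consider the uncontrolled plant $y^{(l)}=-l!$ with the constraint $y\ge0$, adding an idle state if $n$ is even. Put $\sigma=h\sqrt N$ and

$$
F(\zeta)=(\kappa-\zeta)\Big(\frac{He_{\bar n}(\zeta)}{\zeta-\kappa_n}\Big)^2,\qquad y(t)=\sigma^lF\Big(\frac{t-Nh}{\sigma}\Big).
$$

This is a trajectory, and it is feasible until $Nh+\kappa\sigma$. By (4), the unique discrete trajectory with the same initial state has $y^N=\int_0^\infty\gamma_Ny\,dt$.

The standardized moments of $\gamma_N$ do not depend on $h$ and tend to those of $g$. Hence $\sigma^{-l}y^N\to\int Fg$. In the quadrature formula for this integral, only the node $\kappa_n$ contributes, and $F(\kappa_n)<0$. Thus $y^N<0$ for all large $N$. ∎

## 6. Convergence analysis

### 6.1 Bounds for discrete trajectories

**Lemma 6.1.** *Assume (A), (B) and (D), and fix $\xi$ and $T$. For small $h$ and $Nh\le T$, every solution of (3) satisfies*

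$$
\max_k\|x^k\|+\|\hat u\|_{L^2}\le K(1+E),\qquad V_{N,h}\ge\tfrac12E^2-K(1+E),
$$

*where $E^2=h\sum_k(z^k)^{\mathrm T}\Xi z^k$.*

*Proof.* By (D) and compactness of the unit sphere, $\|u\|\le K(\|Ru\|+\|(Du)^-\|)$. Hence $Cx+Du+f\ge0$ implies

$$
\|u\|\le K\big(1+\|x\|+\|\Xi^{1/2}z\|\big). \tag{18}
$$

Substitution in (3) and the discrete Gronwall inequality give the first bound. It controls the linear terms of the cost, and $S$ is positive semidefinite. The second bound follows. ∎

### 6.2 Proof of the convergence theorem

*Proof of Theorem 3.2.* By Lemma 6.1, the values $\vartheta_{N,h}$ are bounded below for large $N$, and each feasible QP has a solution.

Consider solutions along a subsequence with bounded values. Then $\hat u$ is bounded in $L^2$ and $\hat x$ is bounded in $H^1$. Along a further subsequence, $\hat x\to x$ uniformly and $\hat u\to u$ weakly. Since $Nh\to T$, the equations and inequalities (3) pass to the limit and give (2). Weak lower semicontinuity shows that $V(x,u)$ is at most the lower limit of the values along this subsequence. Consequently,

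$$
V^*\le\liminf\vartheta_{N,h}.
$$

Conversely, let $(x,u)$ be feasible with finite cost. By (18), $u\in L^2$. Apply Proposition 5.1 with $\tau=T$. The right-hand side of (7) is at most $K\|u\|_{L^2(a-3\lambda,T)}$, which tends to zero.

Let $\mathcal E_Nu$ equal $\int_0^a\gamma_ku\,dt$ on $((k-1)h,kh]$ for $k\le N$, and zero after $Nh$. By Cauchy–Schwarz and $h\sum_k\gamma_k\le1$, the operator $\mathcal E_N$ has norm at most one on $L^2(0,T)$. For continuous $u$, we have $\mathcal E_Nu\to u$ boundedly and pointwise on $(0,T)$. By density, $\mathcal E_Nu\to u$ in $L^2$ for every $u\in L^2$.

The controls supplied by Proposition 5.1 therefore converge strongly to $u$. Their states converge uniformly to $x$, and their costs converge to $V(x,u)$. Thus $\limsup\vartheta_{N,h}\le V^*$, which proves (a). If $V^*<\infty$, the limits found above are optimal.

Along a convergent subsequence of solutions, the terminal and linear terms of the cost converge. Hence $E\to\|\Xi^{1/2}z\|_{L^2}$. Weak convergence and convergence of norms imply that the step functions with values $\Xi^{1/2}z^k$ converge strongly. So $R\hat u\to Ru$ strongly, proving (b).

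Finally, comparison with their midpoint shows that two optimal pairs have the same $\Xi z$ almost everywhere. If $R$ is positive definite, the difference of their states solves $\dot x=(A-BR^{-1}Q^{\mathrm T})x$ with zero initial value. The pairs therefore coincide, and (c) follows from (b). ∎

## 7. Other schemes

### 7.1 The unified family

The schemes of [8] use the inequalities in (3). For $r=0$, their dynamics have the form

$$
x^k=\mathsf a(hA)x^{k-1}+h\,\mathsf b(hA)Bu^k,
$$

with power series $\mathsf a(\zeta)=1+\zeta+\cdots$ and $\mathsf b(\zeta)=1+\cdots$. Backward Euler has $\mathsf a=\mathsf b=(1-\zeta)^{-1}$. The MPC scheme has $\mathsf a=e^\zeta$ and $\mathsf b=(e^\zeta-1)/\zeta$.

**Proposition 7.1.** *For every pair $(\mathsf a,\mathsf b)$ other than backward Euler, there is a problem with $R$ positive definite, satisfying (A), (B) and (D), with the following property. For every $T>0$ we have $V^*<0$. For all $N$ and $h$, the discrete problem has residual zero and optimal value in $[-h/2,0]$.*

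*Proof.* For $j\ge1$, let $e_i$ be the coefficient of $\zeta^j$ in $\mathsf a^i\mathsf b-(1-\zeta)^{-i-1}$. We can choose $j$ so that $(e_0,e_1)\ne(0,0)$.

Take the states $y_0,\dots,y_j,w_0,\dots,w_j$, all initially zero, with dynamics

$$
\dot y_0=u_0,\qquad \dot y_i=y_{i-1}\ \ (1\le i\le j),\qquad \dot w_i=u_i\ \ (0\le i\le j).
$$

Impose $u_i=w_{i-1}$ for $1\le i\le j$, and $y_j=w_j$, as pairs of inequalities. Minimize $\int_0^T(\frac12\|u\|^2-u_0)\,dt$. Every $u_0$ extends to a feasible trajectory, and a small positive constant has negative cost.

The zero trajectory is feasible in discrete time. There, the last constraint reads

$$
h^{j+1}\sum_{l=1}^ke_{k-l}u_0^l=0,\qquad k\le N .
$$

It forces $u_0^l=0$ for $l<N$. The cost is therefore at least $-h/2$. ∎

### 7.2 Methods of higher order

The next statement is in the spirit of [2], but concerns a fixed plant and arbitrarily small steps.

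**Proposition 7.2.** *Let $\mathsf a(\zeta)=e^\zeta+O(\zeta^3)$ be the stability function of a Runge–Kutta method. There is an uncontrolled plant such that, for $h=1/N$ and all large $N$, some initial state is viable forever but violates the constraint at step $N$.*

*Proof.* Since $\mathsf a$ is rational, $\log\mathsf a(\zeta)=\zeta+b\zeta^l+O(\zeta^{l+1})$ for some $l\ge3$ and $b\neq0$. Take the plant $y^{(2l-1)}=0$, $y\ge0$, and the trajectory

$$
y(t)=F\big((t-1)/h^{1-1/l}\big),\qquad F(\zeta)=(\zeta-b\zeta^{l-1})^2 .
$$

Then

$$
y^N=(\mathsf a(h\partial)^Ny)(0)\longrightarrow(e^{b\partial^l}F)(0)=-2b^2\,l!<0. \qquad∎
$$

## 8. Concluding remarks

For time-invariant polyhedral constraints, the worst-case look-ahead of $N$ backward Euler steps is $(\kappa_n+o(1))\sqrt N$ further steps. An uncontrolled chain of integrators already attains it. Under (A), (B) and (D), the explicit step size $h=T/(N+\sqrt{2nN})$ therefore removes the need for both the residual linear program and condition (E) of [8].

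Time invariance cannot simply be dropped. If $\dot x=r(t)$ has the solution $x(t)=(t-1)^2(1+3t)\ge0$, then backward Euler with sampled $r$ gives $x^k=-h/2+O(h^2)$ at the node nearest to $t=1$. Forcing generated by a constant linear system is covered if its generator is included in the state and discretized with it.

Our proof does not give an explicit $N_0$. The sharpness statement concerns uniformity in the initial state, so a particular problem may need less shortening. We make no claim about the borderline value $\kappa=\kappa_n$ or about convergence of costates.
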